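# Metric resolvents need not be asymptotically regular: linear escape and a sharp step size condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The inertial algorithm of Tang (J. Inequal. Appl. 2019:17, 2019) for the split common null point problem is driven by the residual of a metric resolvent, which is treated there as firmly nonexpansive. We ask whether this residual tends to zero when the resolvent itself is iterated and a null point exists. It need not. In $\ell_4^{10}$, and in every $\ell_p$ with $1<p<\infty$ and $p\ne2$, we construct a maximal monotone operator with a unique null point whose metric resolvent has an orbit tending to infinity at linear speed. We then determine how fast the resolvent parameters must grow to prevent this. Let the space be an infinite-dimensional $L^p$ with $p\neq2$, and let $\{\mu_n\}$ be nondecreasing. The residuals $\|x_n-x_{n-1}\|/\mu_n$ tend to zero, for every operator with a null point and every starting point, if and only if
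$$\sum_n\Big(\frac{\mu_n}{\mu_1+\dots+\mu_n}\Big)^2=\infty .$$
For $\mu_n=\exp(n^\gamma)$ with $0<\gamma\le1$, this means $\gamma\ge1/2$.

**MSC:** 47H05; 47J25; 46B20; 65J15

**Keywords:** Metric resolvent; Asymptotic regularity; Proximal point algorithm; Split common null point problem; Step size

## 1 Introduction

The split common null point problem of Byrne, Censor, Gibali and Reich [1] asks for a point $x^*$ such that
$$0\in Ax^*\quad\text{and}\quad 0\in B(Tx^*),\tag{1.1}$$
where $A,B$ are maximal monotone and $T$ is bounded and linear. Takahashi [2] carried the problem over to Banach spaces. When $B$ acts on a Banach space $E$ with duality mapping $J$, it is accessed through the metric resolvent
$$Q^B_\mu=(I+\mu J^{-1}B)^{-1},\qquad \mu>0 .$$
For $A$ acting on a Hilbert space, Tang [3] proposed the scheme
$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=(I+rA)^{-1}\big(w_n-\lambda_nT^*J(I-Q^B_\mu)Tw_n\big),\tag{1.2}$$
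in which $\lambda_n$ is computed from the residuals of the two resolvents.

In [3, Sect. 2], $Q^B_\mu$ is described as firmly nonexpansive, and its nonexpansiveness is used to prove [3, Lemma 3.2]. However, the theory of Kohsaka and Takahashi [4] quoted there concerns the other resolvent, $(J+\mu B)^{-1}J$. Metric resolvents form a different class [5]. It contains the metric projections, which are in general not nonexpansive [6]. The lemma can be repaired (Remark 4.3), but one is left wondering which consequences of firm nonexpansiveness hold for $Q_\mu^B$.

The most basic consequence concerns the proximal point iteration
$$x_n=Q^B_{\mu_n}x_{n-1},\qquad n\ge1.\tag{1.3}$$
In a Hilbert space, suppose that $B$ has a null point. Brézis and Lions [7] proved that $\|x_n-x_{n-1}\|/\mu_n\to0$ whenever $\sum\mu_n^2=\infty$. Rockafellar [8] proved finite termination when $0\in\operatorname{int}Bz$ and $\inf\mu_n>0$. Pazy [9] described the behavior of nonexpansive iterations without fixed points.

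In Banach spaces there are corresponding results for resolvents of accretive operators [10] and for $(J+\mu B)^{-1}J$ [11]. For the metric resolvent, Ohsawa and Takahashi [12] obtained convergence by adding a projection to each step. On the negative side, Ohta and Sturm [13] and Ohta [14] showed that gradient flows in normed spaces need not contract. Richtárik and Qian [15] exhibited the failure of Fejér monotonicity for a related descent method. These examples concern distances and convex functions, and for convex functions the residual in (1.3) does tend to zero (Theorem 4.1). We have not found the following question in the literature.

**Question 1.1** If $B$ has a null point, is $Q^B_\mu$ asymptotically regular? If not, for which parameters $\mu_n$ must the residual in (1.3) tend to zero?

The residual is always nonincreasing, which suggests a positive answer. We show that the answer is negative in $\ell_p$ for every $p\ne2$, and even in dimension six. The orbit can move away from the unique null point at linear speed, although Rockafellar's finite termination condition holds. For nondecreasing parameters in infinite-dimensional $L^p$ spaces, $p\ne2$, we find the exact replacement for the Brézis–Lions condition.

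As in Genel and Lindenstrauss [16], we prescribe the orbit and obtain the operator from an extension theorem. The new ingredient is a curve of directions that turns more and more slowly with almost no loss of length. It exists because the pairing $\langle x,Jy\rangle$ is not symmetric.

Section 2 recalls the tools we need. Section 3 contains the convergence theorem and the two constructions. Section 4 treats minimization and problem (1.1), and Section 5 gives examples of parameters and spaces.

## 2 Preliminaries

Throughout, $E$ is a real reflexive, smooth and strictly convex Banach space, and $1<p<\infty$, $q=p/(p-1)$. The normalized duality mapping $J:E\to E^*$ is a homogeneous bijection. If $x,y$ lie in a subspace of $E$, then $\langle x,Jy\rangle$ can be computed with the duality mapping of that subspace.

Let $B:E\to2^{E^*}$ be maximal monotone. By the surjectivity theorem of Browder and Rockafellar [17], for each $x\in E$ and $\mu>0$ there is exactly one $z$ with $J(x-z)\in\mu Bz$. This point is $Q^B_\mu x$. We put
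$$V(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ge0 .$$

**Lemma 2.1** (Xu [18]) *If $E$ is 2-uniformly convex, there is $c>0$ with $V(x,y)\ge c\|x-y\|^2$ for all $x,y$. If $E$ is 2-uniformly smooth, there is $c>0$ with $V(x,y)\ge c\|Jx-Jy\|^2$ for all $x,y$.*

The second statement is the first one applied in $E^*$. The space $L^p$ is 2-uniformly convex for $p\le2$ and 2-uniformly smooth for $p\ge2$.

**Lemma 2.2** (Debrunner and Flor [19]) *Let $K\subset E^*$ be nonempty, convex and weak\* compact, and let $G\subset E\times K$ be monotone. For every $x\in E$ there is $x^*\in K$ such that $G\cup\{(x,x^*)\}$ is monotone.*

We use the following standard consequence.

**Lemma 2.3** *Let $K=\{x^*:\|x^*\|\le R\}$. Every monotone set $G\subset E\times K$ lies in the graph of a maximal monotone operator $B$ with $\operatorname{dom}B=E$ and $\operatorname{ran}B\subset K$.*

*Proof* Take $B\supset G$ maximal among the monotone subsets of $E\times K$. Then $\operatorname{dom}B=E$ by Lemma 2.2. Suppose that $(x,x^*)$ is monotonically related to $B$. For $h\in E$ and $b\in B(x+h)$ we get $\langle h,x^*\rangle\le\langle h,b\rangle\le R\|h\|$. Thus $x^*\in K$, and so $x^*\in Bx$. □

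## 3 Main results

In this section $\{\mu_n\}_{n\ge1}$ is a positive sequence and $\sigma_n=\mu_1+\dots+\mu_n$.

### 3.1 Algorithm

**Algorithm 3.1** Choose a maximal monotone operator $B$ and a point $x_0\in E$.

*Iterative Step.* For $n\ge1$, compute
$$x_n=Q^B_{\mu_n}x_{n-1},\qquad v_n=\frac{x_{n-1}-x_n}{\mu_n}.$$

Equivalently, $x_n=x_{n-1}-\mu_nv_n$ and $Jv_n\in Bx_n$. We say that $\{\mu_n\}$ *admits escape in $E$* if $B$ and $x_0$ can be chosen so that:

- **(E1)** $\operatorname{dom}B=E$, $\operatorname{ran}B$ is bounded, $B^{-1}(0)=\{0\}$ and $0\in\operatorname{int}B0$;
- **(E2)** $\lim_n\|v_n\|>0$ and $\liminf_n\|x_n\|/\sigma_n>0$.

### 3.2 Convergence analysis

**Lemma 3.2** *For $n\ge1$ we have $V(v_{n+1},v_n)\le\|v_n\|^2-\|v_{n+1}\|^2$. In particular, $\{\|v_n\|\}$ is nonincreasing and $\|x_n-x_0\|\le\|v_1\|\sigma_n$.*

*Proof* Monotonicity at $x_n$ and $x_{n+1}$ gives $\langle v_{n+1},Jv_n\rangle\ge\|v_{n+1}\|^2$. Substitute this in the definition of $V$. □

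So the growth in (E2) is of the largest possible order.

**Theorem 3.3** *Let $E$ be 2-uniformly convex or 2-uniformly smooth. Suppose that $\{\mu_n\}$ is nondecreasing and*
$$\sum_{n=1}^\infty\Big(\frac{\mu_n}{\sigma_n}\Big)^2=\infty.\tag{3.1}$$
*Then, for every $B$ and $x_0$, we have $\|v_n\|\to\inf\{\|w\|:w\in\operatorname{ran}B\}$. In particular, $v_n\to0$ if $B$ has a null point.*

*Proof* Put $c=\lim\|v_n\|$ and $R=\|v_1\|$. Since $Jv_n\in\operatorname{ran}B$, the number $c$ is at least the infimum. Suppose that $\|w\|<c$ for some $w\in Bz$, and put $\eta=c(c-\|w\|)/3$.

*Step 1. The direction must keep turning.* Let $e_i=\|v_{i+1}-v_i\|$ in the 2-uniformly convex case, and $e_i=\|Jv_{i+1}-Jv_i\|$ otherwise. Lemmas 2.1 and 3.2 give $\sum e_i^2<\infty$. For $j\le n$,
$$\langle v_j,Jv_n\rangle=\|v_n\|^2+\langle v_j-v_n,Jv_n\rangle=\|v_j\|^2+\langle v_j,Jv_n-Jv_j\rangle .$$
In either case, therefore,
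$$\langle v_j,Jv_n\rangle\ge c^2-R\sum_{i=j}^{n-1}e_i.\tag{3.2}$$
From $\langle x_n-z,Jv_n-w\rangle\ge0$ we obtain
$$\sum_{j=1}^n\mu_j\langle v_j,Jv_n-w\rangle\le2R\|x_0-z\|.$$
Take $m$ so large that $c^2-\|v_m\|\|w\|\ge2\eta$ and $2\|x_0-z\|\le R\sigma_m$, and let $n>m$. Bound the terms with $j\le m$ below by $-2R^2\mu_j$, and the others by (3.2). This gives
$$(\sigma_n-\sigma_m)\Big(2\eta-R\sum_{i=m}^{n-1}e_i\Big)\le3R^2\sigma_m .$$
With $L=1+3R^2/\eta$, it follows that for all large $m$,
$$\sigma_n\ge L\sigma_m\quad\Longrightarrow\quad\sum_{i=m}^{n-1}e_i\ge\eta/R.\tag{3.3}$$

*Step 2. Turning contradicts (3.1).* Fix a large $n_0$. Let $n_{i+1}$ be the least $n$ with $\sigma_n\ge L\sigma_{n_i}$, and put $N_i=n_{i+1}-n_i$. By (3.3) and the Cauchy–Schwarz inequality,
$$\sum_i\frac1{N_i}\le\frac{R^2}{\eta^2}\sum_je_j^2<\infty .$$
Write $\gamma_n=\mu_n/\sigma_n\le1$. Since $\{\mu_n\}$ is nondecreasing, $(N_i-1)\mu_{n_i}\le(L-1)\sigma_{n_i}$. Hence $\gamma_{n_i}\le L/N_i$.

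For $n_{i-1}<n\le n_i$, we use $\mu_n\le\mu_{n_i}$ and $\sigma_{n_i-1}<L\sigma_{n_{i-1}}$ to get
$$\gamma_n\le\frac{\mu_{n_i}}{\sigma_{n_{i-1}}+\mu_{n_i}}\le L\gamma_{n_i}.$$
The sum of $\gamma_n$ over this range is at most $(L-1)+1=L$. Hence the sum of $\gamma_n^2$ over it is at most $L^3/N_i$. Thus $\sum\gamma_n^2<\infty$, a contradiction. □

### 3.3 Divergence analysis

Call a positive sequence $\{\nu_n\}$ *close* to $\{\mu_n\}$ if $\nu_n/\mu_n$ converges to a limit in $(1/2,2)$. Write $t_n=\nu_1+\dots+\nu_n$. If $\sigma_n\to\infty$ and $\mu_n/\sigma_n\to0$, then
$$\nu_n\le2\mu_n\quad\text{and}\quad t_{n-1}\ge\sigma_n/2\qquad\text{for all large }n.\tag{3.4}$$

Our first lemma shows that one extra coordinate absorbs a summable defect in monotonicity.

**Lemma 3.4** *Let $E$ contain an isometric copy of $Y\oplus_p\mathbb R$, and let $\sigma_n\to\infty$. Suppose that there are $\kappa>0$ and a summable sequence $\Delta_n\ge0$ with the following property. For every $\{\nu_n\}$ close to $\{\mu_n\}$, there are unit vectors $w_n\in Y$ such that*
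$$\sum_{j=m+1}^n\nu_j\langle w_j,Jw_m-Jw_n\rangle\ge-(t_n-t_m)\sum_{j=m+1}^n\Delta_j\tag{3.5}$$
*for all large $m$ and all $n>m$, and*
$$\limsup_{n\to\infty}\frac1{t_n}\sum_{j=1}^n\nu_j\langle w_j,Jw_n\rangle\le-\kappa.\tag{3.6}$$
*Then $\{\mu_n\}$ admits escape in $E$.*

*Proof* Fix $\xi>0$ so small that $\xi^q<\kappa$ and $(1+\xi^q)^{2/q-1}\in(1/2,2)$. Define
$$\xi_n=\xi+\xi^{1-q}\sum_{j>n}\Delta_j,\qquad\nu_n=\mu_n(1+\xi_n^q)^{2/q-1}.$$
Then $\{\nu_n\}$ is close to $\{\mu_n\}$. Take the corresponding vectors $w_n$ and put
$$v_n=\frac{\nu_n}{\mu_n}\big(w_n,\xi_n^{q-1}\big),\qquad x_n=-\sum_{j=1}^n\mu_jv_j,\qquad b_n=Jv_n\in E^*.$$
We have $\|v_n\|=(1+\xi_n^q)^{1/q}\ge1$. The functional $(Jw_n,\xi_n)$ has this same norm and takes the value $\|v_n\|^2$ at $v_n$. So it is the restriction of $b_n$ to $Y\oplus_p\mathbb R$.

For large $m$ and $n>m$, (3.5) and $\xi_j\ge\xi$ give
$$\langle x_m-x_n,b_m-b_n\rangle=\sum_{j=m+1}^n\nu_j\langle w_j,Jw_m-Jw_n\rangle+(\xi_m-\xi_n)\sum_{j=m+1}^n\nu_j\xi_j^{q-1}\ge0 .$$
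By (3.6),
$$\liminf_n\frac{\langle x_n,b_n\rangle}{t_n}\ge\kappa-\xi^q>0 .$$
The $b_n$ are bounded, $\|x_n\|=O(\sigma_n)$, and $t_n/\sigma_n$ has a positive limit. It follows that $\liminf\|x_n\|/\sigma_n>0$, and that $\langle x_n,b_n\rangle\ge r\|x_n\|$ for some $r>0$ and all large $n$. Consequently, for large $n_0$ the set
$$G=\{(x_n,b_n):n\ge n_0\}\cup\{(0,w):\|w\|\le r\}$$
is monotone. Extend it to an operator $B$ by Lemma 2.3. If $0\in Bz$, then $\langle z,w\rangle\le0$ whenever $\|w\|\le r$, so $z=0$. Thus (E1) holds.

For $n>n_0$ we have $x_n=Q^B_{\mu_n}x_{n-1}$. Since $\operatorname{dom}B=E$, we can redefine the earlier terms backwards: for $n=n_0,\dots,1$, choose $b\in Bx_n$ and set $x_{n-1}=x_n+\mu_nJ^{-1}b$. The resulting sequence is generated by Algorithm 3.1 and satisfies (E2). □

We obtain the vectors $w_n$ by sampling a curve. A curve $u$ of unit vectors in a smooth space has *kernel* $k$ if
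$$\langle u(\tau),Ju(\tau')\rangle=k(\tau'-\tau)\qquad(\tau,\tau'\in\mathbb R).$$
Then $|k|\le k(0)=1$, so $k'(0)=0$ if $k$ is differentiable. A *clock* is one of the functions $\Lambda(\tau)=e^{\varepsilon\tau}$ with $\varepsilon>0$, or $\Lambda(\tau)=\tau^a$ with $a\ge2$, on $[0,\infty)$. Put
$$M(\alpha,\beta)=\int_\alpha^\beta\big[k(\alpha-\tau)-k(\beta-\tau)\big]\Lambda'(\tau)\,d\tau .$$

**Lemma 3.5** *Let $u$ have a $C^2$ kernel $k$ with $k'$ and $k''$ bounded, and let $\Lambda$ be a clock. Assume that for some $D\ge0$ and $\kappa>0$:*

(a) *$M(\alpha,\beta)\ge-D\,(\Lambda(\beta)-\Lambda(\alpha))\int_\alpha^\beta\tau^{-4/3}d\tau$ for all large $\alpha$ and all $\beta>\alpha$;*

(b) *$\limsup_{\beta\to\infty}\Lambda(\beta)^{-1}\int_0^\beta k(\beta-\tau)\Lambda'(\tau)\,d\tau\le-\kappa$.*

*Let $t_n\to\infty$. Define $\tau_n$ by $\Lambda(\tau_n)=t_n$ when $t_n\ge1$, and by $\tau_n=0$ otherwise. Suppose that $\delta_n=\tau_n-\tau_{n-1}\to0$. Then $w_n=u(\tau_n)$ satisfies (3.6). It satisfies (3.5) whenever*
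$$\Delta_j\ge C\delta_j^2+D\delta_j\tau_{j-1}^{-4/3}\quad\text{for all large }j,$$
*where $C$ depends only on $k$ and $\Lambda$.*

*Proof* Let $m$ be large and $n>m$. Put $h=\tau_n-\tau_m$ and $f(\tau)=k(\tau_m-\tau)-k(\tau_n-\tau)$. The left side of (3.5) is $\sum_{j=m+1}^n\nu_jf(\tau_j)$. We have $|f'|\le C_1\min\{h,1\}$, and
$$\nu_j=\int_{\tau_{j-1}}^{\tau_j}\Lambda'(\tau)\,d\tau\le\Lambda'(\tau_n)\delta_j .$$
Therefore
$$\Big|\sum_{j=m+1}^n\nu_jf(\tau_j)-M(\tau_m,\tau_n)\Big|\le C_1\min\{h,1\}\,\Lambda'(\tau_n)\sum_{j=m+1}^n\delta_j^2 .$$
For either clock, $\Lambda'(\tau)\le C_2\Lambda'(\tau-1)$ when $\tau\ge2$. Hence $\min\{h,1\}\Lambda'(\tau_n)\le C_2(t_n-t_m)$. Together with (a), this proves (3.5) with $C=C_1C_2$.

Similarly, $\sum_{j\le n}\nu_jk(\tau_n-\tau_j)$ differs from the integral in (b), taken at $\beta=\tau_n$, by at most
$$O(1)+\|k'\|_\infty\sum_{j\le n}\nu_j\delta_j=o(t_n).$$
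This proves (3.6). □

The next lemma is where the non-Hilbertian geometry enters. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry normalized measure. On a smooth space $X$, write $j_px=\|x\|^{p-2}Jx$, with $j_p0=0$.

**Lemma 3.6** *Let $X\ne\{0\}$ be smooth, and suppose that $p\ne2$ or that $X$ is not a Hilbert space. Then there are a subspace $X_0$ of dimension at most two and a trigonometric polynomial $\varphi:\mathbb T\to X_0$ with $\int_{\mathbb T}\|\varphi\|^p=1$ such that*
$$k_0(\tau):=\int_{\mathbb T}\langle\varphi(\theta),j_p\varphi(\theta+\tau)\rangle\,d\theta=a_1\cos\tau+a_N\cos N\tau-\varrho\,(N\sin\tau-\sin N\tau),$$
*where $N\ge3$ is odd and $\varrho>0$.*

*Proof* Choose $x,x'\in X$ with
$$\Big\|\frac{x+x'}{\sqrt2}\Big\|^p+\Big\|\frac{x-x'}{\sqrt2}\Big\|^p\ne\|x\|^p+\|x'\|^p.\tag{3.7}$$
For $p\ne2$, take $x\ne0=x'$. For $p=2$, use the failure of the parallelogram law. We work in $X_0=\operatorname{span}\{x,x'\}$, on which $j_p$ is continuous.

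Put $\varphi_1(\theta)=x\cos\theta+x'\sin\theta$. Since $j_p\varphi_1(\theta+\pi)=-j_p\varphi_1(\theta)$, the function $j_p\varphi_1$ has only odd harmonics. If it had only the first, then $\|\varphi_1\|^p=\langle\varphi_1,j_p\varphi_1\rangle$ would be a quadratic form in $(\cos\theta,\sin\theta)$. That would give equality in (3.7). Hence there are an odd $N\ge3$, a vector $y\in X_0$ and a phase $\theta_0$ with
$$\int_{\mathbb T}\langle y,j_p\varphi_1(\theta)\rangle\sin(N\theta+\theta_0)\,d\theta>0 .$$
Let $\varphi(\theta)=\varphi_1(\theta)+\delta y\cos(N\theta+\theta_0)$ with $\delta>0$. Then
$$k_0(\tau)=\int_{\mathbb T}\langle\varphi(\theta-\tau),j_p\varphi(\theta)\rangle\,d\theta$$
contains only the frequencies $1$ and $N$. The coefficient of $\sin N\tau$ is
$$\varrho=\delta\int_{\mathbb T}\langle y,j_p\varphi(\theta)\rangle\sin(N\theta+\theta_0)\,d\theta,$$
which is positive for small $\delta$. By Hölder's inequality $k_0$ is maximal at $0$. So $k_0'(0)=0$, and the coefficient of $\sin\tau$ is $-N\varrho$. Finally, normalize $\varphi$. □

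**Theorem 3.7** *Let $E$ contain an isometric copy of $\ell_p(X)$, where $X\ne\{0\}$ and either $p\ne2$ or $X$ is not a Hilbert space. If $\sigma_n\to\infty$ and $\sum_n(\mu_n/\sigma_n)^2<\infty$, then $\{\mu_n\}$ admits escape in $E$.*

*Proof* Take $X_0$, $\varphi$ and $k_0$ from Lemma 3.6, and put $S(\tau)=N\sin\tau-\sin N\tau$.

*Step 1. The curve.* Let $\chi\ge0$ be an even $C^\infty$ function supported in $[-1,1]$, with $\chi'<0$ on $(0,1)$ and $\int\chi^p=1$. The function
$$\psi(r)=\int_{\mathbb R}\chi(y+r)\chi(y)^{p-1}dy$$
is even, smooth and supported in $[-2,2]$, and $\psi(0)=1$. For $0<r<2$,
$$\psi'(r)=\int_0^1\chi'(y)\big[\chi(y-r)^{p-1}-\chi(y+r)^{p-1}\big]dy<0 .$$
In the smooth space $Z=L^p(\mathbb R\times\mathbb T;X_0)$, the duality mapping acts on unit vectors pointwise by $j_p$. Hence, for $\omega\ge\pi$, the curve
$$u(\tau)(y,\theta)=\chi(y-\tau)\,\varphi(\theta+\omega\tau)$$
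has kernel $k(\tau)=\psi(\tau)k_0(\omega\tau)$.

Integration by parts and the Riemann–Lebesgue lemma show that, for $j=1,N$ and $\omega\to\infty$,
$$\omega\int_0^2\psi(r)\cos(j\omega r)\,dr\to0,\qquad\omega\int_0^2\psi(r)\sin(j\omega r)\,dr\to\frac1j .$$
Thus $\omega\int_0^2k\to-\varrho(N-1/N)$. Fix $\omega$ so that
$$\int_0^2k(r)\,dr<0.\tag{3.8}$$

Next consider
$$W(h):=\int_0^h[k(-r)-k(r)]\,dr=2\varrho\int_0^h\psi(r)S(\omega r)\,dr .$$
We have $S>0$ on $(0,\pi)$ and $S(\tau+\pi)=-S(\tau)$. So the integrals over successive intervals of length $\pi/\omega$ alternate in sign. Their absolute values are nonincreasing, and the first is strictly larger than the second. Hence $W(h)>0$ for all $h>0$. Since $S(\tau)\sim(N^3-N)\tau^3/6$ at $0$, there is $c>0$ with
$$W(h)\ge ch^4\qquad(0\le h\le2).\tag{3.9}$$

*Step 2. The clock.* Let $\Lambda(\tau)=e^{\varepsilon\tau}$. Then $M(\beta-h,\beta)=\varepsilon e^{\varepsilon\beta}I_\varepsilon(h)$, where
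$$I_\varepsilon(h)=\int_0^h[k(r-h)-k(r)]e^{-\varepsilon r}dr,\qquad I_0=W .$$
Since $k'(0)=0$, the bracket is $O(h^2)$. Hence $|I_\varepsilon(h)-W(h)|\le C\varepsilon h^4$ for $h\le2$. By (3.8) and (3.9), we can fix $\varepsilon>0$ such that $I_\varepsilon\ge0$ on $[0,2]$ and
$$P:=-\int_0^2k(r)e^{-\varepsilon r}dr>0 .$$
For $h\ge2$,
$$I_\varepsilon(h)=P+e^{-\varepsilon h}\int_0^2k(-r)e^{\varepsilon r}dr .$$
This lies between $I_\varepsilon(2)$ and $P$, so it is nonnegative. Thus condition (a) of Lemma 3.5 holds with $D=0$. Condition (b) holds with $\kappa=\varepsilon P$.

Let $\{\nu_n\}$ be close to $\{\mu_n\}$. By (3.4), for large $n$,
$$\delta_n\le\frac{\nu_n}{\varepsilon t_{n-1}}\le\frac{4\mu_n}{\varepsilon\sigma_n}.$$
So $w_n=u(\tau_n)$ satisfies (3.5) and (3.6) with $\Delta_n=C'(\mu_n/\sigma_n)^2$, where $C'>0$ does not depend on $\{\nu_n\}$.

*Step 3. Passing from $Z$ to $\ell_p(X_0)$.* Choose a positive nonincreasing sequence $\eta_n\le\Delta_{n+1}$. The functions $w_n$ and $j_pw_n$ are continuous and supported in $[\tau_n-1,\tau_n+1]\times\mathbb T$. Since $\tau_n\to\infty$, each strip $[i,i+1)\times\mathbb T$ meets only finitely many of these supports.

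Divide each strip into finitely many rectangles, and mark a point in each rectangle. Replace $w_n$ on each rectangle by its value at the marked point, and normalize. If the division of each strip is fine enough, the resulting unit vectors $w_n'$ satisfy
$$\|w_n'-w_n\|+\|Jw_n'-Jw_n\|\le\eta_n .$$
They lie in the subspace of functions constant on every rectangle, which is isometric to $\ell_p(X_0)$.

Each pairing $\langle w_j,Jw_n\rangle$ changes by at most $\eta_j+\eta_n$. Hence (3.6) is preserved, and the left side of (3.5) changes by at most
$$4\eta_m(t_n-t_m)\le4\Delta_{m+1}(t_n-t_m).$$
So (3.5) holds with $5\Delta_j$ in place of $\Delta_j$. Since $\ell_p(X_0)\oplus_p\mathbb R$ embeds isometrically in $\ell_p(X)$, Lemma 3.4 completes the proof. □

**Theorem 3.8** *Let $E$ be an infinite-dimensional $L^p$ space, $p\ne2$, and let $\{\mu_n\}$ be nondecreasing. The following are equivalent:*

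1. *Condition (3.1) holds.*
2. *$v_n\to0$ for every $B$ with a null point and every $x_0$.*
3. *Whenever $0\in\operatorname{int}Bz$, and for every $x_0$, we have $x_n=z$ for all large $n$.*
4. *$\{\mu_n\}$ does not admit escape in $E$.*

*Proof* Theorem 3.3 gives (1)⇒(2).

For (2)⇒(3), suppose that $Bz$ contains the ball of radius $r>0$ about $0$. Monotonicity gives $r\|x_n-z\|\le\|v_n\|\,\|x_n-z\|$. So $x_n=z$ as soon as $\|v_n\|<r$.

The implication (3)⇒(4) is immediate. Finally, $E$ contains $\ell_p$ isometrically, so Theorem 3.7 gives (4)⇒(1). □

*Remark 3.9* Constant parameters violate (3.1). Hence, if $E=\ell_p(X)$, all metric resolvents with a fixed point are asymptotically regular if and only if $E$ is a Hilbert space. The resolvent given by Theorem 3.7 for a constant parameter fixes $0$ and has an unbounded orbit, so it is not nonexpansive for any equivalent norm.

### 3.4 Divergence in finite dimensions

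In Theorem 3.7 the supports of the directions move off to infinity. In the next construction the directions are periodic, and the orbit is a slowly widening helix.

**Theorem 3.10** *Suppose that $\sigma_n\to\infty$ and $\sum_n\mu_n^2\sigma_n^{\eta-2}<\infty$ for some $\eta>0$; constant parameters satisfy this. Then $\{\mu_n\}$ admits escape in $\ell_4^{10}$, and also in a six-dimensional subspace of it.*

*Proof* *Step 1. The curve.* Let
$$\varphi(\theta)=1+6\cos\theta-4\cos2\theta-2\sin2\theta .$$
The relevant complex Fourier coefficients are as follows.

| frequency | $0$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $\varphi$ | $1$ | $3$ | $-2+i$ | $0$ | $0$ |
| $\varphi^2$ | $29$ | $-6+6i$ | $5+2i$ | $-12+6i$ | $3-4i$ |
| $\varphi^3$ | $-23$ | $144+18i$ | $-117+72i$ | not needed | not needed |

By Parseval's identity,
$$\int_{\mathbb T}\varphi(\theta)\varphi(\theta+\tau)^3d\theta=-23+864\cos\tau+612\cos2\tau-108\sin\tau+54\sin2\tau.\tag{3.10}$$
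At $\tau=0$ this equals $1453$. The integrand has degree at most $8$, so the integral equals the average over any nine equally spaced points. Therefore
$$u(\tau)=(9\cdot1453)^{-1/4}\big(\varphi(\tau+2\pi l/9)\big)_{l=1}^9$$
is a curve of unit vectors in a five-dimensional subspace $Y$ of $\ell_4^9$. Its kernel $k$ is the right side of (3.10) divided by $1453$. It has mean $-\kappa$, where $\kappa=23/1453$, and
$$\int_0^h[k(-r)-k(r)]\,dr=c_0\sin^4(h/2),\qquad c_0=\frac{432}{1453}.\tag{3.11}$$

*Step 2. The clock.* Take $\Lambda(\tau)=\tau^a$ with $a\ge\max\{2,2/\eta\}$. Since $k+\kappa$ has a bounded primitive, integration by parts gives
$$\int_0^\beta k(\beta-\tau)\Lambda'(\tau)\,d\tau=-\kappa\beta^a+O(\beta^{a-1}).$$
This is condition (b) of Lemma 3.5.

To check (a), put $h=\beta-\alpha$, $s=|\sin(h/2)|$ and
$$f(\tau)=k(\alpha-\tau)-k(\beta-\tau),\qquad G(\tau)=\int_\alpha^\tau f .$$
By (3.11), $G(\beta)=c_0s^4$. The function $f$ is $2\pi$-periodic, has mean zero and satisfies $|f|\le Cs$. Hence $|G|\le Cs$, after enlarging $C$. If $h\le1$, then $k'(0)=0$ also gives $|G|\le Ch^3$ on $[\alpha,\beta]$.

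Integrating by parts and using $\Lambda'(\beta)-\Lambda'(\alpha)\le(a-1)(h/\beta)\Lambda'(\beta)$, we obtain
$$M(\alpha,\beta)\ge a\beta^{a-1}\Big(c_0s^4-(a-1)\frac h\beta\max_{[\alpha,\beta]}|G|\Big).$$
If $h\le1$, then $s\ge h/\pi$, and the right side is nonnegative for large $\beta$. If $h\ge1$, Young's inequality with exponents $4$ and $4/3$ gives a constant $D$ such that
$$M(\alpha,\beta)\ge-D\beta^{a-1}(h/\beta)^{4/3}\ge-D\,(\beta^{a-1}h)\,(h\beta^{-4/3}).$$
Since $\beta^{a-1}h\le\beta^a-\alpha^a$ and $h\beta^{-4/3}\le\int_\alpha^\beta\tau^{-4/3}d\tau$, condition (a) follows.

*Step 3. Summability.* The hypothesis implies $\mu_n/\sigma_n\to0$. Let $\{\nu_n\}$ be close to $\{\mu_n\}$. By (3.4), for large $n$,
$$\delta_n\le C\mu_n\sigma_n^{1/a-1},\qquad\tau_{n-1}\ge(\sigma_n/2)^{1/a}.$$
In particular $\delta_n\to0$. Lemma 3.5 therefore applies with
$$\Delta_n=C'\big(\mu_n^2\sigma_n^{2/a-2}+\mu_n\sigma_n^{-1-1/(3a)}\big),$$
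where $C'$ does not depend on $\{\nu_n\}$. The first part is summable by hypothesis. The second is summable by comparison with $\int^\infty t^{-1-1/(3a)}dt$. Now apply Lemma 3.4 to $Y\oplus_4\mathbb R\subset\ell_4^{10}$. □

## 4 Applications

We first consider minimization, the case treated in [3, Sect. 4]. Here the usual energy argument rules out escape.

**Theorem 4.1** *Let $B=\partial g$, where $g$ is proper, convex and lower semicontinuous on $E$, and let $\sigma_n\to\infty$. Then $\|v_n\|\to\inf\{\|w\|:w\in\operatorname{ran}B\}$.*

*Proof* For $j\ge2$, the subgradient inequality gives $g(x_{j-1})-g(x_j)\ge\mu_j\|v_j\|^2$. For $w\in\partial g(z)$,
$$g(x_n)\ge g(z)-\|w\|\Big(\|x_1-z\|+\sum_{j=2}^n\mu_j\|v_j\|\Big).$$
So the sums $\sum_{j=2}^n\mu_j\|v_j\|(\|v_j\|-\|w\|)$ are bounded above. Together with Lemma 3.2, this forces $\lim\|v_j\|\le\|w\|$. The reverse inequality for the infimum follows from $Jv_n\in\operatorname{ran}B$. □

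Next we return to (1.1). In (1.2) only the target of $T$ is a Banach space. The direct extension to a Banach domain, using metric resolvents and no inertia, fails for every step size rule.

**Theorem 4.2** *Let $E_1$ be $\ell_4^{10}$, or $\ell_p$ with $p\ne2$. Let $T:E_1\to E$ be bounded and linear, and let $r,\mu>0$. There are maximal monotone operators $A,B$ for which $0$ is the only solution of (1.1), and a point $x_0$, such that for every choice of $\{\lambda_n\}$ the sequence*
$$x_{n+1}=Q^A_r\big(x_n-\lambda_nJ^{-1}T^*J(I-Q^B_\mu)Tx_n\big)$$
*satisfies $\liminf\|x_n\|/n>0$.*

*Proof* Take $B=0$, so that $Q^B_\mu=I$. Take $A$ and $x_0$ from Theorem 3.10 or Theorem 3.7 with $\mu_n\equiv r$. □

*Remark 4.3* The conclusion of [3, Lemma 3.2], that $T^*J(I-Q^B_\mu)T$ is Lipschitz when $E$ is 2-uniformly smooth, is nevertheless true. Put $U=I-Q^B_\mu$. Monotonicity of $B$ and Lemma 2.1 give
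$$\langle x-y,JUx-JUy\rangle\ge\langle Ux-Uy,JUx-JUy\rangle\ge c\|JUx-JUy\|^2 .$$
Hence $JU$ is Lipschitz. Our examples therefore do not contradict the convergence of (1.2) on a Hilbert domain.

## 5 Examples

*Example 5.1* Let $\mu_n=n^\gamma$ with $\gamma\ge0$. In a Hilbert space, $v_n\to0$ whenever $B$ has a null point [7]. On the other hand, $\mu_n^2\sigma_n^{\eta-2}$ is of order $n^{\eta(\gamma+1)-2}$, which is summable for small $\eta>0$. So each of these sequences admits escape in $\ell_4^{10}$ and in every $\ell_p$ with $p\ne2$.

*Example 5.2* Let $\mu_n=\exp(n^\gamma)$ with $0<\gamma\le1$. Then $\mu_n/\sigma_n$ is of order $n^{\gamma-1}$. In an infinite-dimensional $L^p$ space with $p\ne2$, these parameters admit escape for $\gamma<1/2$. For $\gamma\ge1/2$ they force $v_n\to0$ whenever $B$ has a null point. The threshold does not depend on $p$.

*Example 5.3* For $r>2$, the space $E=\ell_2(\ell_r^2)$ is uniformly convex and 2-uniformly smooth, as required in [3]. Its Banach–Mazur distance to $\ell_2$ is at most $2^{1/2-1/r}$, which tends to $1$ as $r\to2$. Theorems 3.3 and 3.7 both apply to $E$. So (3.1) is the exact condition for nondecreasing parameters even in spaces arbitrarily close to Hilbert space.

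## 6 Conclusion

Along the orbits of a metric resolvent the residual never increases, but it need not tend to zero, even in finite dimensions and even when the null point is unique. For nondecreasing parameters in infinite-dimensional $L^p$ spaces, $p\ne2$, condition (3.1) separates finite termination under Rockafellar's condition from the existence of orbits that escape at linear speed.

We have not determined the least dimension in which escape occurs, the exact parameter condition in finite dimensions, or whether (3.1) suffices for non-monotone parameters. We also do not know whether a linear operator can have an orbit satisfying (E2).
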